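\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}

\begin{document}

\title{An entrywise approach to the error bound for Semi-Definite Programming in Gaussian clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof, with better constants, of the theorem of Chr\'etien, Dombry and Faivre on estimating the cluster matrix of Gaussian data by Semi-Definite Programming. The affinity matrix is compared with its mean entry by entry. This removes Grothendieck's inequality, Grothendieck's factorization and the maximal inequality over sign vectors, and leaves Gaussian concentration as the only quoted tool. The second assertion of the original theorem, about a principal submatrix, is false if read literally. We give counterexamples, and we prove the assertion in operator norm for a data-dependent submatrix.
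\end{abstract}

\section{Introduction}

\subsection{Motivations}
Gu\'edon and Vershynin \cite{GV} showed that a Semi-Definite Program (SDP) approximately recovers the communities of a sparse random graph. Chr\'etien, Dombry and Faivre \cite{CDF} applied this program to the affinity matrix $A$ of a Gaussian sample. Their main result, \cite[Theorem 1]{CDF}, is a dimension-free deviation bound for the $\ell^1$ error of the solution. Both proofs control $A-\E A$ in the $\ell^\infty\to\ell^1$ norm and then apply Grothendieck's inequality.

For a sparse graph, cancellations between entries are essential, because the mean absolute deviation of a single entry is as large as its expectation. Gaussian data behave differently: the average fluctuation of a single affinity is already as small as the theorem requires. It is therefore enough to add up absolute values.

\subsection{Recent advances in kernel clustering}
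The deterministic basis of these analyses is the curvature inequality \cite[Lemma 7.2]{GV}. Yan and Sarkar \cite{YS} combine an inequality of this type with a uniform bound on the entries of the centered kernel matrix. They obtain exact recovery for equal-sized clusters with isotropic noise in high dimension. Srivastava, Sarkar and Hanasusanto \cite{SSH} compare a Gaussian kernel matrix with a specially built reference matrix in the entrywise $\ell^1$ norm, and show that the semi-definite constraint can be dropped. Their work is the closest in spirit to ours. Like Fei and Chen \cite{FC}, they obtain errors that are exponentially small in the signal-to-noise ratio. These results concern other programs and require well separated means.

For general Lipschitz kernels, Amini and Razaee \cite[Theorem 1 and Remark 1]{AR} prove dimension-free bounds on $A-\E A$ in the spectral and Frobenius norms. Their bounds involve the largest cluster variance. The theorem of \cite{CDF} involves an average variance, which can be $n$ times smaller for a sample of size $n$. We know of no earlier proof of that theorem in its full generality other than the one in \cite{CDF}.

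\subsection{The Gaussian Cluster Model}
Fix a partition of $\{1,\ldots,n\}$ into $K\ge2$ clusters $\mathcal C_1,\ldots,\mathcal C_K$ of sizes $n_1,\ldots,n_K$. Let $k_i$ be the label of $i$, and write $i\sim j$ when $k_i=k_j$. The data are independent vectors
\begin{equation}\label{eq:model}
x_i\sim\mathcal N(\mu_{k_i},\Sigma_{k_i})\quad\text{in }\mathbb R^d,\qquad 1\le i\le n.
\end{equation}
With $\rho$ denoting the largest eigenvalue, put
\[
s_i=\rho(\Sigma_{k_i})^{1/2},\qquad
\sigma^2=\frac1n\sum_{i=1}^n s_i^2=\frac1n\sum_{k=1}^K n_k\rho(\Sigma_k).
\]

\subsection{Our contribution}
Firstly, we show that the entrywise $\ell^1$ norm of $A-\E A$ yields the error bound of \cite{CDF} under the same hypotheses and with smaller constants. We keep two elementary computations, the curvature inequality of \cite{GV} and the Lipschitz estimate of \cite{CDF}, and we prove both again. The proof in \cite{CDF} also quotes four general results. Gaussian concentration is retained, and the other three are replaced as follows.
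\begin{center}
\begin{tabular}{l|l}
In \cite{CDF} & Here\\ \hline
Grothendieck's inequality & the triangle inequality\\
maximal inequality over sign vectors & the variance of one entry\\
submatrix selection by Grothendieck factorization & discarding the heavy rows
\end{tabular}
\end{center}
Secondly, we correct the submatrix assertion of \cite[Theorem 1]{CDF}. As printed, it is false. It holds, with the stated constants, once the norm is read as an operator norm and the index set may depend on the data. We show that neither change suffices alone.

\subsection{Structure of the paper}
The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The counterexamples, on which the proofs do not depend, are in Section \ref{sec:examples}. The Appendix recalls Gaussian concentration.

\section{Main results}\label{sec:main}

\subsection{The cluster matrix and the Semi-Definite Program}
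For real matrices, let $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$ and
\[
\|M\|_1=\sum_{i,j}|M_{ij}|,\qquad \|M\|_{1\to1}=\max_j\sum_i|M_{ij}|,
\]
and let $\|M\|_{2\to2}$ be the spectral norm. An operator norm bounds the modulus of every eigenvalue, so for symmetric $M$
\begin{equation}\label{eq:norms}
\|M\|_{2\to2}\le\|M\|_{1\to1}\le\|M\|_1 .
\end{equation}
The principal submatrix indexed by a set $\tau$ is written $M_{\tau\times\tau}$.

Given an $\ell$-Lipschitz function $f:[0,\infty)\to[0,1]$, the affinity matrix, its mean and the cluster matrix are
\[
A_{ij}=f(\|x_i-x_j\|_2),\qquad \bar A=\E A,\qquad \bar Z_{ij}=1_{\{i\sim j\}} .
\]
With $\lambda_0=\sum_k n_k^2$, the estimator $\widehat Z$ is any measurable solution, among symmetric matrices, of
\begin{equation}\label{eq:sdp}
\text{maximize }\langle A,Z\rangle\quad\text{subject to}\quad
Z\succeq0,\quad Z_{ij}\ge0,\quad Z_{ii}=1,\quad \sum_{i,j}Z_{ij}=\lambda_0 .
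\end{equation}
The matrix $\bar Z$ is feasible. Every feasible matrix has entries in $[0,1]$, since its $2\times2$ principal minors are non-negative.

\subsection{Main results}
We assume $\ell\sigma>0$. Otherwise $A=\bar A$ almost surely, and \eqref{eq:key} below gives $\widehat Z=\bar Z$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, suppose that $f$ is $\ell$-Lipschitz and that
\begin{equation}\label{eq:gap}
p=\min_{i\sim j}\bar A_{ij}>q=\max_{i\nsim j}\bar A_{ij}.
\end{equation}
Set $\kappa=4\ell\sigma/(p-q)$. For every $t>\kappa$,
\begin{equation}\label{eq:main1}
\PP\Big(\|\widehat Z-\bar Z\|_1>n^2t\Big)\le\exp\left(-\frac{(t-\kappa)^2}{2\kappa^2}\,n\right).
\end{equation}
There is also a random set $\tau\subset\{1,\ldots,n\}$ with $|\tau|\ge n/2$ such that, for every $t>2\kappa$,
\begin{equation}\label{eq:main2}
\PP\Big(\|(\widehat Z-\bar Z)_{\tau\times\tau}\|_{1\to1}>nt\Big)\le\exp\left(-\frac{(t-2\kappa)^2}{8\kappa^2}\,n\right).
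\end{equation}
\end{theorem}

Let $K_G\ge1$ be Grothendieck's constant. The bound in \cite[Theorem 1]{CDF} is
\[
B_n(t)=2\exp\left(-\Big(\frac{t-t_0}{c}\Big)^2n\right),\qquad
t_0=\frac{8\sqrt{2\log2}\,K_G\ell\sigma}{p-q},\qquad
c=\frac{16\sqrt2\,K_G\ell\sigma}{p-q}.
\]
Since $t_0=2\sqrt{2\log2}\,K_G\kappa\ge2\kappa$ and $c^2=32K_G^2\kappa^2\ge8\kappa^2$, we recover it at once.

\begin{corollary}\label{cor:cdf}
For every $t>t_0$, the probabilities in \eqref{eq:main1} and \eqref{eq:main2} are at most $B_n(t)$. By \eqref{eq:norms}, this remains true with the spectral norm in \eqref{eq:main2}.
\end{corollary}

\begin{remark}\label{rem:reading}
The first bound in Corollary \ref{cor:cdf} is exactly the first assertion of \cite[Theorem 1]{CDF}. The second assertion is printed there as follows: for some $\tau$ with $|\tau|\ge n/2$,
\begin{equation}\label{eq:printed}
\PP\Big(\|(\widehat Z-\bar Z)_{\tau\times\tau}\|_{1}>nt\Big)\le B_n(t)\qquad\text{for all }t>t_0 .
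\end{equation}
It is derived by applying to $\bar Z-\widehat Z$ a selection result of Tropp \cite[Proposition 5.4 of the arXiv version]{Tropp}. That result bounds the spectral norm of the submatrix, and its set $\tau$ depends on the matrix. Corollary \ref{cor:cdf} covers this reading, as well as the stronger one in which $\|\cdot\|_1$ means the operator norm on $\ell^1$. The last display of the proof in \cite{CDF} has the entrywise norm and the threshold $n^2t$, and that version follows from \eqref{eq:main1} for every $\tau$. Section \ref{sec:examples} disproves the literal statement \eqref{eq:printed}.
\end{remark}

All the probability in the proof is contained in the next estimate.

\begin{proposition}\label{prop:conc}
In the model \eqref{eq:model}, if $f$ is $\ell$-Lipschitz, then for every $u>0$
\[
\PP\Big(\|A-\bar A\|_1>2\ell\sigma n^2(1+u)\Big)\le e^{-nu^2/2}.
\]
\end{proposition}

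\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:conc}}
Write $x_i=\mu_{k_i}+\Sigma_{k_i}^{1/2}y_i$, where $y=(y_1,\ldots,y_n)$ is a standard Gaussian vector in $\mathbb R^{nd}$. Regard $A$ and $F=\|A-\bar A\|_1$ as functions of $y$. Since $f$ is $\ell$-Lipschitz,
\begin{equation}\label{eq:lip}
|A_{ij}(y)-A_{ij}(y')|\le\ell\big(s_i\|y_i-y_i'\|_2+s_j\|y_j-y_j'\|_2\big).
\end{equation}
In particular $A_{ij}$ is $\ell(s_i+s_j)$-Lipschitz. The variance bound in \eqref{eq:gauss} of the Appendix and the Cauchy--Schwarz inequality give
\[
\E F\le\sum_{i,j}\sqrt{\operatorname{Var}A_{ij}}\le2\ell n\sum_i s_i\le2\ell\sigma n^2 .
\]
Summing \eqref{eq:lip} over $i$ and $j$ shows that $F$ is Lipschitz too:
\[
|F(y)-F(y')|\le2\ell n\sum_i s_i\|y_i-y_i'\|_2\le2\ell\sigma n^{3/2}\|y-y'\|_2 .
\]
Now apply the tail bound in \eqref{eq:gauss} to $F$, with $L=2\ell\sigma n^{3/2}$ and $r=2\ell\sigma n^2u$. \qed

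\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{A deterministic bound}
Let $D=\bar Z-\widehat Z$. Then $D_{ij}\in[0,1]$ if $i\sim j$, and $D_{ij}\in[-1,0]$ otherwise. In both cases \eqref{eq:gap} gives
\[
\frac{p-q}2\,|D_{ij}|\le\Big(\bar A_{ij}-\frac{p+q}2\Big)D_{ij}.
\]
Sum over $i$ and $j$. Using in turn $\sum_{i,j}D_{ij}=0$, the optimality relation $\langle A,D\rangle\le0$, and $|D_{ij}|\le1$, we get
\begin{equation}\label{eq:key}
\frac{p-q}2\,\|D\|_1\le\langle\bar A,D\rangle\le\langle\bar A-A,D\rangle\le\|A-\bar A\|_1 .
\end{equation}

\subsubsection{Proof of \eqref{eq:main1}}
By \eqref{eq:key}, the event $\|D\|_1>n^2t$ implies $\|A-\bar A\|_1>2\ell\sigma n^2\,t/\kappa$. Apply Proposition \ref{prop:conc} with $u=t/\kappa-1$.

\subsubsection{Proof of \eqref{eq:main2}}
Let $\tau$ be the set of indices $i$ whose row sum $\sum_j|D_{ij}|$ is at most $2\|D\|_1/n$, that is, at most twice the average. Markov's inequality gives $|\tau|\ge n/2$. Since $D$ is symmetric, $\|D_{\tau\times\tau}\|_{1\to1}\le2\|D\|_1/n$. Apply \eqref{eq:main1} with $t/2$ in place of $t$. \qed

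\section{Explicit counterexamples for the submatrix bound}\label{sec:examples}
This section justifies the form given to \eqref{eq:main2}.

\begin{proposition}\label{prop:counter}
Let $d=1$, $f(h)=e^{-h^2}$ and $\ell=1$. Each of the following occurs in some model satisfying \eqref{eq:gap}, with pairwise different cluster sizes.
\begin{itemize}
\item[(a)] Statement \eqref{eq:printed}, with the entrywise norm, fails for every $\tau$ with $|\tau|\ge n/2$, random or not.
\item[(b)] Statement \eqref{eq:printed}, with any of the three norms in \eqref{eq:norms}, fails for every deterministic $\tau$ with $|\tau|\ge n/2$.
\end{itemize}
\end{proposition}

\begin{proof}
For $i\ne j$, a Gaussian integral gives
\begin{equation}\label{eq:mean}
\bar A_{ij}=w^{-1/2}\exp\big(-(\mu_{k_i}-\mu_{k_j})^2/w\big),\qquad w=1+2\Sigma_{k_i}+2\Sigma_{k_j},
\end{equation}
and $\bar A_{ii}=1$. Both examples force the program to return a wrong partition. Let $\mathcal C_1',\ldots,\mathcal C_K'$ be a partition with $|\mathcal C_k'|=n_k$, so that its cluster matrix $Z'$ is feasible. For $\delta>0$, consider the event
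\[
\Omega=\big\{x_i\in[3k\delta,(3k+1)\delta]\ \text{ for all }k\text{ and all }i\in\mathcal C_k'\big\}.
\]
On $\Omega$, affinities are at least $f(\delta)$ inside the sets $\mathcal C_k'$ and at most $f(2\delta)<f(\delta)$ between them. The derivation of \eqref{eq:key} then applies with $(A,Z')$ in place of $(\bar A,\bar Z)$, and its right-hand side is zero. Hence $\widehat Z=Z'$ on $\Omega$.

\smallskip
(a) Fix any $\sigma>0$. Take $K=3$, $\mu_k=k$, $\Sigma_k=\sigma^2$, and sizes $3m-1$, $3m$, $3m+1$, so that $n=9m$. By \eqref{eq:mean}, $p>q$, and $t_0$ and $c$ do not depend on $m$. Build the sets $\mathcal C_k'$ by moving $m$ indices from each cluster to each of the other two, and take $\delta=1$. By independence, $\PP(\Omega)\ge\alpha^n$ for some $\alpha\in(0,1)$ depending only on $\sigma$.

If $|\tau|\ge n/2$, then $|\tau\cap\mathcal C_k|\ge3m/2$ for some $k$. Each $\mathcal C_l'$ contains at most $m+1$ of these indices. So on $\Omega$, simultaneously for all such $\tau$,
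\[
\|(\widehat Z-\bar Z)_{\tau\times\tau}\|_1\ge\frac{3m}2\Big(\frac m2-1\Big).
\]
Fix $t>t_0+c\sqrt{\log(1/\alpha)}$. For large $m$ the right-hand side exceeds $nt$, while $\PP(\Omega)\ge\alpha^n>B_n(t)$.

\smallskip
(b) Take $\mathcal C_1=\{1,\ldots,n-1\}$ and $\mathcal C_2=\{n\}$, with $(\mu_1,\Sigma_1)=(0,n^{-2})$ and $(\mu_2,\Sigma_2)=(1,n^{-1})$. Then $\sigma^2\le2n^{-2}$, and \eqref{eq:mean} gives $p\to1$ and $q\to e^{-1}$ as $n\to\infty$. Thus $t_0$ and $c$ are $O(1/n)$. Put $t=1/(2\sqrt n)$. For large $n$ we have $t>t_0$ and $B_n(t)\le2e^{-\gamma n^2}$, where $\gamma>0$ is an absolute constant.

Given a deterministic $\tau$, choose $j\in\tau\setminus\{n\}$. Let $\mathcal C_2'=\{j\}$, let $\mathcal C_1'$ be its complement, and take $\delta=1/n$. For $i<n$ the variable $nx_i$ is standard Gaussian, and the density of $x_n$ on $[0,1]$ is at least $\sqrt{n/(2\pi)}\,e^{-n/2}$. If $\beta$ is the standard Gaussian measure of $[6,7]$, it follows that for large $n$
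\[
\PP(\Omega)\ge\beta^{n-1}(2\pi n)^{-1/2}e^{-n/2}>B_n(t).
\]
On $\Omega$, column $j$ of $(\widehat Z-\bar Z)_{\tau\times\tau}$ has at least $n/2-2$ entries equal to $-1$. The spectral norm is therefore at least $\sqrt{n/2-2}$, which exceeds $nt$ for $n>8$. By \eqref{eq:norms}, so do the other two norms.
\end{proof}

\section{Conclusions}
The error bound of \cite{CDF} follows from the Lipschitz estimate \eqref{eq:lip}, used once for a single entry and once for the sum, together with the deterministic bound \eqref{eq:key}. Positive semi-definiteness served only to ensure $\widehat Z_{ij}\le1$. Hence \eqref{eq:main1} also holds for the matrix with ones at the $\lambda_0$ largest affinities and zeros elsewhere, in line with the results of \cite{SSH} on rounding a kernel matrix. Showing an advantage of the SDP over this rule would require a finer bound.

\appendix
\section{The Gaussian concentration inequality}
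The only result used without proof is the classical inequality of Tsirelson, Ibragimov and Sudakov.

\begin{theorem}[{\cite[Theorem 5.5]{BLM}}]
Let $y$ be a standard Gaussian vector in $\mathbb R^N$, and let $G=G(y)$ be an $L$-Lipschitz function of $y$ for the Euclidean norm. Then $\E e^{\theta(G-\E G)}\le e^{\theta^2L^2/2}$ for all $\theta\in\mathbb R$.
\end{theorem}

Comparing the second order terms at $\theta=0$, and applying Markov's inequality with $\theta=r/L^2$, we obtain respectively
\begin{equation}\label{eq:gauss}
\operatorname{Var}G\le L^2\qquad\text{and}\qquad\PP(G>\E G+r)\le e^{-r^2/(2L^2)}\quad(r>0).
\end{equation}

\end{document}
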